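# Instance-Optimal Online Regression with an ERM Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online prediction with adversarial responses when the laws of the covariates are unknown and the function class is available only through empirical risk minimization (ERM). Chen and Yu (2026) found the optimal regret for covariates that are smooth given past covariates. Their algorithm tracks exponentially many experts, and they asked whether an ERM oracle suffices. We show that it does, and that smoothness is one case of a general rule.

Our learner, Exchange-Cascade, makes polynomially many oracle calls and has regret $\widetilde O(\max_n \mathsf K(n)\mathcal R(n))$ for every class and every convex Lipschitz loss. Here $\mathcal R$ is the Rademacher complexity, and $\mathsf K(n)$ counts the disjoint regions that the realized covariate laws visit in turn, $n$ times each. The adversary may see all future covariates and may withhold any rounds. Against this adversary the bound is tight for every individual sequence of laws known up to relabeling, even among learners with unlimited computation. For pseudo-dimension $d$ and smoothness $C$ it gives $\widetilde O(\sqrt{dCT})$.

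If rounds cannot be withheld, no oracle-efficient learner is optimal for every sequence. We exhibit laws under which regret $\widetilde O(T^{4/5})$ is attainable, while every oracle-efficient learner has linear regret.

## 1 Introduction

In online regression, a learner repeatedly sees a covariate, predicts, and receives a response. If an adversary picks the covariates, even thresholds cannot be learned (Littlestone, 1988). Smoothed adversaries (Rakhlin et al., 2011; Haghtalab et al., 2024) restore learnability by limiting how concentrated each covariate's law can be.

Fix a horizon $T\ge2$, a class $\mathcal F\subseteq[-1,1]^{\mathcal X}$, and a loss $\ell(\cdot,y)$ that is convex and $1$-Lipschitz on $[-1,1]$. This covers the absolute loss, hence classification, and the squared loss up to a factor $4$. In round $t$ the environment generates $x_t$ and either shows it or *withholds* it. If it is shown, the learner predicts $\widehat y_t\in[-1,1]$ and receives $y_t\in[-1,1]$. With sums over the shown rounds,

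$$\mathsf{Regret}=\sum_t\ell(\widehat y_t,y_t)-\inf_{f\in\mathcal F}\sum_t\ell(f(x_t),y_t).$$

The environment's moves are functions of a private random seed and of the predictions made so far. The seed may contain all the covariates, so responses and withholding may depend on the future. The usual protocol is the case where nothing is withheld.

**Definition 1.** Let $P_t$ be the law of $x_t$ given $x_1,\dots,x_{t-1}$, withheld covariates included. The environment is *$C$-smooth* if there is a probability measure $\mu$, unknown to the learner, with $P_t\le C\mu$ almost surely for all $t$.

This is the condition of Chen et al. (2026) and Chen and Yu (2026). It is weaker than smoothness given the full history. Independent covariates with arbitrary laws are always $T$-smooth, with $\mu=T^{-1}\sum_tP_t$.

The *oracle* takes real weights $w_i$ on the covariates shown so far and returns $\sup_{f}\sum_iw_if(x_i)$. This is weighted ERM for the absolute loss with responses $\pm1$. Chen and Yu ask for an oracle-efficient algorithm in their model, and they suggest that efficiency might conflict with optimality. We study this question for general covariate laws.

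**Question 1.** Under which covariate laws can a learner that knows nothing about them attain the optimal regret with polynomially many oracle calls?

The answer involves the Rademacher complexity

$$\mathcal R(n)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{f\in\mathcal F}\sum_{i\le n}\varepsilon_if(z_i)$$

and one quantity attached to $P=(P_1,\dots,P_T)$.

**Definition 2 (Staircase number).** An *$n$-staircase* of length $K$ consists of disjoint intervals $J_1<\dots<J_K$ of $[T]$ and measurable functions $b_1,\dots,b_K\ge0$ such that

$$\sum_kb_k\le1,\qquad\sum_{t\in J_k}P_t(b_k)\ge n\quad\text{for every }k.$$

Let $\mathsf K(n)=\mathsf K(n;P)$ be the largest length of an $n$-staircase.

The $b_k$ are disjoint regions, possibly fractional. The number $\mathsf K(n)$ is nonincreasing in $n$ and is at least $1$ for $n\le T$. It is random when the laws are chosen adaptively.

Our contributions are the following.

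1. Exchange-Cascade is oracle-efficient and has regret $\widetilde O(\max_n\mathsf K(n)\mathcal R(n))$, where $C$ enters only through logarithms (Theorem 2.1). This answers the question of Chen and Yu. It also improves the bound of Voitovych et al. (2026) by a factor $\sqrt d$ under a weaker assumption, and it covers nonparametric classes (Corollary 2.2).
2. For every sequence $P$, no learner beats this bound by more than logarithmic factors, in the worst case over relabelings of the domain and classes of the given size (Theorem 3.1). So efficiency costs nothing when rounds can be withheld.
3. Without withholding, there is a sequence $P$ with a polynomial gap between efficient and unrestricted learners (Theorem 3.2).

### 1.1 Related work

**Unknown base measure.** Table 1 lists the closest results, for VC dimension or pseudo-dimension $d$.

*Table 1: Regret bounds without knowledge of the covariate laws.*

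| Result | Covariates | Oracle-efficient | Regret |
|---|---|---|---|
| Blanchard (2025) | smooth given the full history | no | $\widetilde O(\sqrt{dCT})$ |
| Chen and Yu (2026), squared loss | smooth given past covariates | no | $\widetilde O(d+\sqrt{d(C-1)T})$ |
| Buzaglo and Hazan (2026) | i.i.d. | yes | $\widetilde O(\sqrt{dT})$ |
| Voitovych et al. (2026) | smooth given the full history | yes | $\widetilde O(d\sqrt{CT})$ |
| Corollary 2.2 | smooth given past covariates | yes | $\widetilde O(\sqrt{dCT})$ |
| Theorems 2.1 and 3.1 | any sequence of laws, with withholding | yes | $\widetilde\Theta(\max_n\mathsf K(n)(n\wedge\sqrt{dn}))$ |

**Other covariate models.** Wu et al. (2023) treat processes with few distinct conditional laws. Blanchard et al. (2026) characterize the families of laws under which all VC classes are learnable. Their fragmentation number counts disjoint regions that a family can charge, and Definition 2 is a time-ordered relative of it. The process in Theorem 3.2 gives the learner a random preview of later covariates, a theme studied by Livni and Singla (2026).

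**Techniques.** Our potential is a variant of the transductive relaxation of Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012). Block et al. (2022) and Haghtalab et al. (2022) feed that relaxation with samples from a known base measure, and Wu et al. (2024) feed it with past covariates. Learners that may decline a round appear in Goel et al. (2023) and Yu and Blanchard (2026).

The analysis borrows sample compression (Littlestone and Warmuth, 1986), union bounds over short transcripts (Dwork et al., 2015), and the stabilizing effect of subsampling (Soloff et al., 2024). Theorem 3.2 hides a chain of functions from the oracle, as in Hazan and Koren (2016). Its masking terms resemble the wall function of Bubeck et al. (2019).

### 1.2 Notations

Write $[n]=\{1,\dots,n\}$, $P(b)=\int b\,dP$ and $S-i=S\setminus\{i\}$. The $\varepsilon_i$ are independent uniform signs. The letter $c$ denotes absolute constants, $\lesssim$ hides such constants, and $\widetilde O$ hides powers of $\log(CT/\delta)$. For a functional $L$ on $\mathcal F$, the functional $f\mapsto L(f)+gf(x)$ is written $L+gx$. For measurability, $\mathcal X$ is standard Borel and $\mathcal F$ has a countable subclass that is dense on every finite set.

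## 2 Exchange-Cascade algorithm

The algorithm has one parameter, a power of two $\Lambda$. It distributes the rounds among sub-learners that we call *workers*.

A worker is created from a *batch* of $n$ past covariates, where $n\ge\Lambda^4$ is a power of two. Put

$$m=\frac n\Lambda,\qquad s_0=\frac m{16\Lambda},\qquad a=\frac n{\Lambda^4},\qquad\lambda=2^{10}\Lambda .$$

The worker draws a *pool* $u_1,\dots,u_m$ independently and uniformly from its batch. Its state is a triple $(L,S,s)$, initially $(0,[m],s_0)$. For $A\subseteq[m]$ let

$$\varphi(L,A)=\mathbb E_\varepsilon\sup_{f\in\mathcal F}\Big[L(f)+\lambda\sum_{i\in A}\varepsilon_if(u_i)\Big].$$

The potential $\Phi(L,S,s)$ is the mean of $\varphi(L,A)$ over the $s$-element subsets $A$ of $S$. For a covariate $x$ and $i\in S$, put

$$\Phi_i^{\pm}(x)=\Phi(L\pm x,\,S-i,\,s-1),\qquad\Delta_i(x)=\tfrac12\big(\Phi_i^+(x)+\Phi_i^-(x)\big)-\Phi(L,S,s).$$

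Thus $\Delta_i(x)$ is the price of exchanging the pool point $u_i$ for $x$.

**Definition 3.** A covariate $x$ is *admissible* in a state if $\min_{i\in S}\Delta_i(x)\le1/T$.

When offered $x_t$, the worker acts as follows.

- It estimates the potentials above to accuracy $1/T$ by averaging oracle calls with fresh random $(A,\varepsilon)$.
- If no estimated $\Delta_i(x_t)$ is at most $3/T$, it rejects the round and keeps its state.
- Otherwise it picks such an $i$ and accepts. It predicts the estimate of $\frac12(\Phi_i^+(x_t)-\Phi_i^-(x_t))$, rounded to the grid $T^{-1}\mathbb Z\cap[-1,1]$.
- After seeing $y_t$, it takes a subgradient in $[-1,1]$ of $\ell(\cdot,y_t)$ at $\widehat y_t$ and rounds its negative to a grid point $g_t$. The new state is $(L+g_tx_t,\,S-i,\,s-1)$.

A worker *retires* after accepting $a$ rounds. Until then it is *active*.

> **Algorithm 1: Exchange-Cascade.** Input: $T$ and $\Lambda$.
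>
> 1. For each power of two $n$ with $\Lambda^4\le n\le T$, in decreasing order, append $4\Lambda^4$ empty *layers* of batch size $n$.
> 2. Offer each shown $x_t$ to the layers in order, and within a layer to its active workers in order. The first worker to accept makes the prediction, and the round goes no further.
> 3. A layer in which no worker accepts stores $x_t$ and passes it on. Whenever the layer has stored $n$ new covariates, they form the batch of a new worker in that layer.
> 4. If every layer passes, predict $\frac12(\sup_ff(x_t)+\inf_ff(x_t))$.

**Theorem 2.1.** There is an absolute constant $c_0$ with the following property. Let $\delta\in(0,1)$ and $\Lambda\ge c_0\log(CT/\delta)$. Algorithm 1 makes $O(\Lambda^5T^5)$ oracle calls per round. For every class and every $C$-smooth environment, with probability at least $1-\delta$,

$$\mathsf{Regret}\lesssim1+\Lambda^6\max_{n\in[T]}\mathsf K(n;P)\,\mathcal R(n).$$

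**Corollary 2.2.** Take $\Lambda\asymp\log(CT/\delta)$ and let $C_*=\int\max_t(dP_t/d\mu)\,d\mu\le C$. The following hold on the event of Theorem 2.1.

1. If $\mathrm{Pdim}(\mathcal F)\le d$, the regret is $\widetilde O(\sqrt{dC_*T})$.
2. If the fat-shattering dimension at scale $\alpha$ is $O(\alpha^{-p})$ with $p\ge2$, the regret is $\widetilde O(C_*^{1/p}T^{1-1/p})$.
3. If $\mathrm{Pdim}(\mathcal F)\le d$ and $P_t(A)\le\mu_0(A)^\gamma$ for all $t$ and $A$, with $\mu_0$ a probability measure and $\gamma\in(0,1]$, the regret is $\widetilde O\big((d^{\gamma}T)^{1/(1+\gamma)}\big)$.

**Remark 1.** The choice $\Lambda\asymp\log(T/\delta)$ works for all $C\le T$, and $\sqrt{dCT}$ is trivial for larger $C$. So the learner need not know $C$. If the realized laws take $k$ distinct values, then $C_*\le k$. If their cumulative drift in total variation is $V$, then $C_*\le1+V$. Part 2 addresses the second question of Chen and Yu, on classes of infinite pseudo-dimension. For such classes and fixed $C$, Blanchard (2025) proves $\widetilde O(T^{1-1/(2p+2)})$ against a comparator fixed in advance.

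**Proof sketch of Theorem 2.1.**

*Step 1: Accepted rounds are cheap.* Each exchange pays for the round it admits. A worker's regret is therefore essentially its initial potential.

*Step 2: A worker covers its batch.* Half of the batch stays admissible throughout the worker's life, whatever responses it receives.

*Step 3: Active workers form a staircase.* Each batch was rejected by all earlier active workers of its layer. These workers therefore mark out disjoint regions, visited in turn. The regions are described by few covariates, so they also carry mass under $P$.

*Step 4: Cascading.* If a layer passes on many more than $n\mathsf K(n/8)$ rounds, most of its workers have retired. It has then accepted an $\Omega(\Lambda^{-4})$ fraction of its input. Repeating the layer removes the excess.

### 2.1 Coverage and compression

The first three steps are made precise below and proved in Appendices A and B. Let $\mathsf E$ be the event that all estimates have their stated accuracy.

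**Lemma 2.3.** On $\mathsf E$, an active worker accepts every admissible covariate offered to it. If it accepts $j$ rounds in total, its regret on them is at most $\lambda\mathcal R(n/8)+9j/T$.

**Lemma 2.4 (Coverage).** In any environment, each worker satisfies the following with probability at least $1-e^{-\Lambda/64}$. At least $n/2$ members of its batch are admissible in all the states that it visits.

**Proposition 2.5.** With probability at least $1-\delta$, the event $\mathsf E$ holds and every layer of batch size $n$ ends with at most $2\mathsf K(n/8)$ active workers.

## 3 Lower bounds for a given sequence of laws

A *relabeling* of $P$ is a sequence $\kappa P=(\kappa P_1,\dots,\kappa P_T)$, where $\kappa$ is a Markov kernel into another domain and does not depend on $t$. Staircases pull back through $\kappa$, so $\mathsf K(n;\kappa P)\le\mathsf K(n;P)$. The bound of Theorem 2.1 for $P$ thus holds for independent covariates drawn from any relabeling.

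**Theorem 3.1.** Fix any laws $P_1,\dots,P_T$. In each case below, for every learner there are a relabeling $\kappa$ and an environment with independent $x_t\sim\kappa P_t$ that satisfy the stated bound. The learner may know $P$ and the class, and may use unlimited computation.

1. For linear predictors on $\mathbb R^{2d}$ clipped to $[-1,1]$, with squared or absolute loss and realizable responses,
$$\mathbb E\,\mathsf{Regret}\gtrsim\max_{n\in[T]}\mathsf K(n)\big(n\wedge\sqrt{dn}\big).$$
2. Let $\mathcal R$ be the Rademacher complexity of any class. For the absolute loss and a suitable class of complexity $\mathcal R'(j)\le\mathcal R(j)+\sqrt{2j\log(j+1)}$,
$$\mathbb E\,\mathsf{Regret}\gtrsim\max_{n\in[T]}\mathsf K(n)\mathcal R(n).$$

Khintchine's inequality gives $\mathcal R(j)\ge\mathcal R(1)\sqrt{j/2}$. So $\mathcal R'=\widetilde O(\mathcal R)$ whenever $\mathcal R(1)\gtrsim1$.

**Remark 2 (The usual protocol).** In both constructions, a withheld round can instead show a null covariate, at which every function vanishes, with response $0$. The lower bounds therefore hold without withholding in any model that bounds the laws only from above and allows a null point. For smoothness, this raises $C$ by at most $1$. Take $P$ to consist of $\lfloor C\rfloor-1$ equal periods with disjoint supports. Then Theorem 3.1 shows that Algorithm 1 is minimax optimal, up to logarithms, in the model of Chen and Yu for $2\le C\le T$.

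Without withholding, early covariates may carry information about later ones. An efficient learner cannot always use it.

**Theorem 3.2.** For infinitely many $T$ there are laws $P_1,\dots,P_T$ and $d=\widetilde O(T^{1/5})$ such that the following hold for the absolute loss, with independent covariates and no withheld rounds.

1. Every class of pseudo-dimension at most $d$ has a learner with expected regret $\widetilde O(T^{4/5})$ under all relabelings of $P$ and all responses.
2. Suppose a learner knows the class only through at most $T^{\log T}$ oracle calls. Then some class of pseudo-dimension at most $d$, some relabeling and some responses give it expected regret at least $T/5$. This holds even if the oracle also returns a maximizer's values on the shown covariates.

**Pro of idea.** For Theorem 3.1, the relabeling sends the regions of a staircase to successive depths of a random path in a tree. A covariate is shown only if it arrives on schedule. For Theorem 3.2, the first half of the sequence contains a few covariates from the second half, hidden among many others. These suffice to build a cover of the class. The functions that would reveal later responses are dominated by decoys on every query, unless the learner can locate the hidden covariates. The proofs are in Appendix C.

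## 4 Conclusion and outlook

When rounds may be withheld, the staircase number determines the minimax regret of each sequence of covariate laws, and a single oracle-efficient learner attains it. The gap that Chen and Yu suspected is therefore absent from their model for $C\ge2$. Such a gap does occur for other covariate models.

Two limitations remain. Our learner makes many more oracle calls than the one per round of Voitovych et al. (2026). Also, for the squared loss without withholding, our bound stays at $\sqrt{dT}$ as $C\to1$, where the inefficient algorithm of Chen and Yu does better.

## References

- Alon, Ben-David, Cesa-Bianchi, Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*.
- Blanchard (2025). Agnostic smoothed online learning. *STOC*.
- Blanchard, Shetty, Rakhlin (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
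- Block, Dagan, Golowich, Rakhlin (2022). Smoothed online learning is as easy as statistical learning. *COLT*.
- Bubeck, Jiang, Lee, Li, Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Buzaglo, Hazan (2026). Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.
- Cesa-Bianchi, Shamir (2011). Efficient transductive online learning via randomized rounding. arXiv:1106.2429.
- F. Chen, Qian, Rakhlin, Zhivotovskiy (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
- X. Chen, Y. Yu (2026). Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Goel, Hanneke, Moran, Shetty (2023). Adversarial resilience in sequential prediction via abstention. arXiv:2306.13119.
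- Haghtalab, Han, Shetty, Yang (2022). Oracle-efficient online learning for smoothed adversaries. *NeurIPS*.
- Haghtalab, Roughgarden, Shetty (2024). Smoothed analysis with adaptive adversaries. *JACM*.
- Haussler, Welzl (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.*
- Hazan, Koren (2016). The computational power of optimization in online learning. *STOC*.
- Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Littlestone, Warmuth (1986). Relating data compression and learnability. Manuscript.
- Livni, Singla (2026). Adversarial online classification with a preview. arXiv:2608.29503.
- Rakhlin, Shamir, Sridharan (2012). Relax and randomize: from value to algorithms. *NeurIPS*.
- Rakhlin, Sridharan, Tewari (2011). Online learning: stochastic, constrained, and smoothed adversaries. *NeurIPS*.
- Soloff, Barber, Willett (2024). Bagging provides assumption-free stability. *JMLR*.
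- Voitovych, Block, Rakhlin, Shetty (2026). Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.
- Wu, Grama, Szpankowski (2023). Online learning in dynamically changing environments. *COLT*.
- Wu, Sima, Szpankowski (2024). Oracle-efficient hybrid online learning with unknown distribution. *COLT*.
- J. Yu, Blanchard (2026). Distribution-free sequential prediction with abstentions. arXiv:2602.17918.

# Appendix

The constants $c$ below do not depend on $c_0$, which is taken large enough. In particular, $\Lambda$ exceeds any required absolute constant.

## A Worker details

Workers exist only if $\Lambda^4\le T$, which we assume. There are at most $4\Lambda^5$ layers, each with at most $T/\Lambda$ pool points in total. So there are $O(\Lambda^4T)$ estimates per round and at most $T^c$ workers.

Each sampled value of a potential is $O(T)$ in absolute value. By Hoeffding's inequality, $O(\Lambda T^4)$ calls give accuracy $1/T$ with probability at least $1-e^{-\Lambda}$. This proves the bound on oracle calls, and it gives $\mathbb P(\mathsf E)\ge1-\delta/3$.

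By Jensen's inequality, $\varphi(L,A)$ increases with $A$. Hence $\Phi(L,S,s)$ increases with $s$ and is at least $\sup_fL(f)$. Likewise $\mathcal R$ is nondecreasing.

### A.1 Proof of Lemma 2.3

On $\mathsf E$, each $\Delta_i$ is estimated within $2/T$. So admissible covariates are accepted, and every accepted round has $\Delta_i(x_t)\le5/T$.

Let $p=\frac12(\Phi_i^+(x_t)-\Phi_i^-(x_t))$. Then $|p|\le1$ and $|p-\widehat y_t|\le2/T$. The potential is convex in $L$, so

$$\Phi(L+g_tx_t,S-i,s-1)\le\tfrac12\big(\Phi_i^+(x_t)+\Phi_i^-(x_t)\big)+g_tp\le\Phi(L,S,s)+g_t\widehat y_t+\tfrac7T .$$

The initial potential is at most $\lambda\mathcal R(s_0)\le\lambda\mathcal R(n/8)$. Summing over the accepted rounds gives

$$\sup_f\sum_tg_t\big(f(x_t)-\widehat y_t\big)\le\lambda\mathcal R(n/8)+7j/T.$$

Finally, convexity of the loss gives $\ell(\widehat y_t,y_t)-\ell(f(x_t),y_t)\le g_t(f(x_t)-\widehat y_t)+2/T$. ∎

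### A.2 Proof of Lemma 2.4

We first show that a mean over small subsets is stable, in relative terms, under random deletions.

**Lemma A.1.** Let $g$ be a positive function on the $\sigma$-subsets of a finite set $S$, with $(|S|+1)\max g\le e^B\min g$. For $S'\subseteq S$, let $U(S')$ be the mean of $g$ over the $\sigma$-subsets of $S'$. Suppose $q\ge2$, $q\sigma\le|S|/8$ and $r\le|S|/2$. If $G$ is a uniform $r$-subset of $S$, then $h=U(S\setminus G)/U(S)$ satisfies

$$\mathbb Eh=1,\qquad\mathbb Eh^q\le\exp(2q^2Br/|S|).$$

*Proof.* Delete the elements of $G$ one at a time. Let $S'$ be the current set, $N=|S'|\ge|S|/2$ and $p=\sigma/N\le1/(4q)$. Let $\nu$ be the law on $\sigma$-subsets of $S'$ proportional to $g$, and put $v_i=\nu(i\in A)-p$. Then

$$\frac{U(S'-i)}{U(S')}=1+z_i,\qquad z_i=\frac{-v_i}{1-p},\qquad\sum_iz_i=0,\qquad qz_i\le1 .$$

The mode of $\mathrm{Bin}(N,p)$ is $\sigma$, so it has probability at least $1/(N+1)$. Hence $\nu$ has density at most $e^B$ with respect to independent inclusion at rate $p$. Let $X=\sum_iv_i(\mathbf 1\{i\in A\}-p)$. Jensen's inequality and Hoeffding's lemma give

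$$e^{4\|v\|_2^2}\le\mathbb E_\nu e^{4X}\le e^{B+2\|v\|_2^2}.$$

So $\|v\|_2^2\le B/2$ and $\sum_iz_i^2\le B$. For $z\ge-1$ with $qz\le1$ we have $(1+z)^q\le e^{qz}\le1+qz+q^2z^2$. Each deletion therefore preserves the mean and multiplies the $q$-th moment by at most $1+q^2B/N$. ∎

**Step 1: A sufficient condition for admissibility.** Fix a state $(L,S,s)$ and define

$$\psi(x,A)=\tfrac12\big(\varphi(L+\lambda x,A)+\varphi(L-\lambda x,A)\big)-\varphi(L,A)\in[0,\lambda].$$

For $S'\subseteq S$, let $U(x,S')$ be $1/T$ plus the mean of $\psi(x,A)$ over the $(s-1)$-subsets $A$ of $S'$.

If $i\notin A$, then $\varphi(L,A\cup\{i\})=\varphi(L,A)+\psi(u_i,A)$. Split the mean defining $\Phi(L,S,s)$ according to whether the subset contains $i$. Monotonicity in $s$ then gives

$$\Phi(L,S,s)\ge\Phi(L,S-i,s-1)+\frac s{|S|}U(u_i,S-i)-\frac1T .$$

The function $\theta\mapsto\frac12(\varphi(L+\theta x,A)+\varphi(L-\theta x,A))-\varphi(L,A)$ is convex and vanishes at $0$. Its value at $1$ is thus at most $\psi(x,A)/\lambda$, and

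$$\tfrac12\big(\Phi_i^+(x)+\Phi_i^-(x)\big)\le\Phi(L,S-i,s-1)+U(x,S-i)/\lambda .$$

At least half of the $(s-1)$-subsets of $S$ avoid $i$, so $U(x,S-i)\le2U(x,S)$. Also $s\ge s_0-a\ge s_0/2$, so $s/|S|\ge32/\lambda$.

Let $\tau$ be the least integer power of $2$ with $\tau\ge\max_{i\in S}U(u_i,S-i)$. For the maximizing $i$, the bounds above give $\Delta_i(x)\le\frac2\lambda(U(x,S)-8\tau)+\frac1T$. Therefore

$$U(x,S)\le8\tau\quad\Longrightarrow\quad x\text{ is admissible}.\tag{A.1}$$

**Step 2: A fixed sequence of states.** Fix the batch and let $\beta$ be its empirical law. A *script* is a deterministic sequence $(L_j,S_j,\tau_j)_{0\le j\le J}$ with $J\le a$, where $S_0=[m]$ and each $S_j$ omits one element of $S_{j-1}$.

Let $U_j$ be the function $U$ of the state $(L_j,S_j,s_0-j)$. Then $U_j(\cdot,S')$ depends on the pool only through $(u_i)_{i\in S'}$. Call the pool *bad* for the script if both of the following hold:

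- (i) $U_j(u_i,S_j-i)\le\tau_j$ for all $j$ and all $i\in S_j$;
- (ii) the set $W=\{x:U_j(x,S_j)>8\tau_j\text{ for some }j\}$ has $\beta(W)>1/2$.

Put $r=m/\Lambda^2=\Lambda a$. We claim that the pool is bad with probability at most $2e^{-r/32}$.

Let $G$ be an independent uniform $r$-subset of $[m]$, and let

$$W_G=\{x:U_j(x,S_j\setminus G)>4\tau_j\text{ for some }j\}.$$

Fix a bad pool. We apply Lemma A.1 with $g=1/T+\psi(x,\cdot)$ and $B=\Lambda/8$, conditionally on the number of deleted elements. The ground set is $S_j$ or $S_j-i$ and has at least $m/2$ elements. This gives $\mathbb Eh^q\le e^{q^2/(2\Lambda)}$ for $2\le q\le\Lambda$. Chebyshev's inequality with $q=2$ and Markov's inequality with $q=\Lambda$ yield

$$\mathbb P(h<1/2)\le\tfrac1{10},\qquad\mathbb P(h>4)\le e^{-\Lambda/2}.$$

By the first bound, each $x\in W$ lies in $W_G$ with probability at least $9/10$. By (ii) and Markov's inequality, $\beta(W_G)\ge1/4$ with probability at least $4/5$.

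Now take $i\in S_J$ and condition on $i\in G$. By (i) and the second bound, applied on each $S_j-i$, we have $u_i\in W_G$ with probability at most $(a+1)e^{-\Lambda/2}$. At most $a$ indices lie outside $S_J$. So the expected fraction of $i\in G$ with $u_i\in W_G$ is at most

$$a/m+(a+1)e^{-\Lambda/2}\le1/32 .$$

This fraction is therefore at most $1/8$ with probability at least $3/4$.

Thus, for a bad pool, the following event has probability at least $1/2$ over $G$:

$$\beta(W_G)\ge\tfrac14\quad\text{and}\quad\#\{i\in G:u_i\in W_G\}\le r/8 .$$

For fixed $G$, however, the points $(u_i)_{i\in G}$ are i.i.d. with law $\beta$ and independent of $W_G$. By Hoeffding's inequality the event has probability at most $e^{-r/32}$. The claim follows.

**Step 3: Few scripts can occur.** Fix the environment's seed and all the learner's coins except those of this worker. This determines whether the worker is created, and its batch.

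The worker affects the rest of the interaction only through the rounds it accepts and its predictions on them. These times and predictions therefore determine all covariates and all $g_t$, hence the functionals $L_j$. There are at most $a$ such rounds, and each prediction lies on a grid of size $2T+1$. Each removed index has at most $m$ possible values. Each $\tau_j$ from Step 1 is a power of two in $[1/T,4\lambda]$.

So the realized script lies in a set of at most $T^{ca}$ scripts that does not depend on the pool. With probability at least $1-2T^{ca}e^{-\Lambda a/32}\ge1-e^{-\Lambda/64}$, the pool is bad for none of them. The realized script satisfies (i) by the definition of $\tau_j$, so it violates (ii). Now (A.1) completes the proof. ∎

## B Proof of Theorem 2.1

### B.1 Proof of Proposition 2.5

Smoothness is used only in the next lemma. Its change of measure is the one behind the product bound for subsequences in Chen and Yu (2026).

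**Lemma B.1.** Fix $I\subseteq[T]$ and sets $D_t(z)\subseteq\mathcal X$ that depend measurably on $z\in\mathcal X^I$. Then

$$\mathbb E\exp\sum_{t\le T}\Big(\mathbf 1\{x_t\in D_t(x_I)\}-2P_t\big(D_t(x_I)\big)\Big)\le(eC)^{|I|}.$$

*Proof.* Choose versions of the conditional laws with $P_t\le C\mu$ at every history. Write the expectation as an integral against $\prod_tP_t(dx_t\mid x_{<t})$.

For $t\in I$, bound the $t$-th exponential factor by $e$ and the kernel by $C\mu(dx_t)$. By Tonelli's theorem we may fix $x_I$, and hence all the sets. Integrate the remaining variables from last to first. With $p=P_t(D_t)$, each contributes $(1+(e-1)p)e^{-2p}\le1$. ∎

Assume $\mathsf E$ and the conclusion of Lemma 2.4 for all workers. This has probability at least $1-2\delta/3$. Consider a layer of batch size $n$ that ends with $k\ge1$ active workers, numbered in order of creation.

Let $J_l$ be the interval of time spanned by the batch of worker $l$. Let $\mathcal A_l$ be the set of covariates admissible in all of its states, and put

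$$B_l=\mathcal A_l\setminus(\mathcal A_1\cup\dots\cup\mathcal A_{l-1}).$$

The intervals $J_l$ are disjoint and ordered, and the sets $B_l$ are disjoint. Every member of batch $l$ was rejected by workers $1,\dots,l-1$. By Lemma 2.3, it lies in none of $\mathcal A_1,\dots,\mathcal A_{l-1}$. Lemma 2.4 then gives

$$\#\{t\in J_l:x_t\in B_l\}\ge n/2 .\tag{B.1}$$

Mark worker $l$ if $\sum_{t\in J_l}P_t(B_l)<n/8$. Let $D_t=B_l$ if $t\in J_l$ for a marked $l$, and let $D_t=\emptyset$ otherwise.

Describe each of the $k$ workers by its interval, its mark, the times of its pool points, and its accepted times with their values $g_t$ and removed indices. For given $n$ and $k$ there are at most $T^{cmk}$ descriptions. Each one determines the sets $D_t$ as functions of at most $2mk$ covariates at specified times. The Monte Carlo coins play no part here, because admissibility is defined by exact potentials.

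Apply Lemma B.1 and Markov's inequality to every description, for all $n,k\le T$. Outside an event of probability $\delta/3$, all descriptions satisfy

$$\sum_t\mathbf 1\{x_t\in D_t\}\le2\sum_tP_t(D_t)+c\,mk\log(CT/\delta)\le2\sum_tP_t(D_t)+\frac{nk}{16}.$$

If $k'$ workers are marked, this and (B.1) give $k'n/2\le k'n/4+nk/16$, so $k'\le k/4$. The unmarked pairs $(J_l,\mathbf 1_{B_l})$ form an $(n/8)$-staircase. Hence $k\le2\mathsf K(n/8)$. ∎

### B.2 Summing over the layers

Let $M=\max_n\mathsf K(n)\mathcal R(n)$. A round passed by every layer costs at most $\frac12(\sup_ff(x_t)-\inf_ff(x_t))\le\mathcal R(1)$. If $\Lambda^4>T$, the regret is therefore at most $\Lambda^4M$. Otherwise, work on the event of Proposition 2.5 and put $\omega=\Lambda^4=n/a$.

Suppose a layer of batch size $n$ receives $T_{\rm in}$ rounds and passes on $T_{\rm out}$. It creates $\lfloor T_{\rm out}/n\rfloor$ workers. At most $(T_{\rm in}-T_{\rm out})/a$ of them retire, and at most $2\mathsf K(n/8)$ remain active. Since $\mathsf K(n/8)\ge1$,

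$$T_{\rm out}\le\omega(T_{\rm in}-T_{\rm out})+3n\mathsf K(n/8),$$

which rearranges to

$$T_{\rm out}\le\frac{\omega}{\omega+1}T_{\rm in}+\frac{3n\mathsf K(n/8)}{\omega+1}.$$

Let $N(n)$ be the number of rounds reaching the first layer of batch size $n$. Let $N(\omega/2)$ be the number passed by all layers. Iterating over $4\omega$ layers gives

$$N(n/2)\le N(n)/16+3n\mathsf K(n/8).$$

The largest batch size has $N(n)\le T\le2n$. Since $\mathsf K$ is nonincreasing, induction gives $N(n)\le8n\mathsf K(n/8)$ at every scale.

Each layer of batch size $n$ thus has at most $8\mathsf K(n/8)$ workers, and at most $4\omega\mathsf K(1)$ rounds pass all layers. Regret is subadditive over a partition of the rounds. By Lemma 2.3,

$$\mathsf{Regret}\le(4\omega\log_2T)\cdot8\lambda M+9+4\omega M\lesssim1+\Lambda^6M .\qquad∎$$

### B.3 Proof of Corollary 2.2

Let $\bar P$ be the measure with $\mu$-density $\max_tdP_t/d\mu$. In an $n$-staircase of length $K$, we have $n\le|J_k|$ and $n\le|J_k|\bar P(b_k)$. By Cauchy–Schwarz,

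$$K\sqrt n\le\sum_k\sqrt{|J_k|\bar P(b_k)}\le\sqrt{C_*T}.$$

Hence $\mathsf K(n)\le(T/n)\wedge\sqrt{C_*T/n}$.

Part 1 follows from the standard bound $\mathcal R(n)=\widetilde O(n\wedge\sqrt{dn})$. In part 2, Dudley's integral and the covering bound of Alon et al. (1997) give $\mathcal R(n)=\widetilde O(n^{1-1/p})$. The product of the two bounds is largest at $n=T/C_*$.

For part 3, Jensen's inequality gives $P_t(b)=\int_0^1P_t(b>u)\,du\le\mu_0(b)^\gamma$. Some step of the staircase has $|J_k|/T+\mu_0(b_k)\le2/K$, so $n\le T(2/K)^{1+\gamma}$. Thus $\mathsf K(n)\le2(T/n)^{1/(1+\gamma)}$, and the product is largest at $n=d$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

Fix a maximizing $n$ and an $n$-staircase of length $K=\mathsf K(n)$. The relabeling gives a point $x$ the tag $k$ with probability $b_k(x)$. Untagged points are sent to the null point and withheld. Both constructions use random signs, which we fix at the end by averaging.

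**Part 1.** We use a tree in the plane, as do Chen et al. (2026), and place $d$ copies in orthogonal planes, as do Chen and Yu (2026).

Let $q=\max\{1,\lfloor\sqrt{n/d}\rfloor\}$. Split each $J_k$ into $q$ consecutive pieces, each with $\sum_tP_t(b_k)\ge n/(2q)$. This can be done greedily, because each round contributes at most $1$, and $n\ge2q$ when $q\ge2$. Number the pieces $1,\dots,Kq$ in time order.

Draw signs $\varepsilon_{j,l}$ for $j\in[d]$ and $l\in[Kq]$. Put $\theta_{j,l}=\sum_{l'\le l}\varepsilon_{j,l'}4^{-l'}$. A point with tag $k$ receives a uniform $j\in[d]$ and a uniform $l$ among the piece numbers of $J_k$. It is mapped to

$$2\cdot4^l\,(-\theta_{j,l-1},\,1)\quad\text{in the }j\text{-th plane}.$$

Show it only if the current time lies in piece $l$, with response $\varepsilon_{j,l}$.

The predictor with coefficients $(1,\theta_{j,Kq})$ in plane $j$ takes a value within $2/3$ of $2\varepsilon_{j,l}$ at this point. After clipping, it has zero loss.

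When a pair $(j,l)$ is first shown, $\varepsilon_{j,l}$ is independent of everything the learner has seen. The learner's expected loss in that round is at least $1$. Each pair is shown with probability at least $1-\exp(-n/(2q^2d))\gtrsim1\wedge(n/d)$. The expected regret is therefore at least a constant times

$$Kqd\,\big(1\wedge(n/d)\big)\gtrsim K\big(n\wedge\sqrt{dn}\big).$$

**Part 2.** Choose $z_1,\dots,z_n$ and functions $f_e$ of the given class, for $e\in\{\pm1\}^n$, with $\mathbb E_e\sum_ie_if_e(z_i)\ge\mathcal R(n)/2$.

The new domain consists of the null point and all pairs $(\sigma,i)$, where $i\in[n]$ and $\sigma$ is a list of fewer than $K$ sign vectors. For $\mathbf e=(e^1,\dots,e^K)$, let $F_{\mathbf e}(\sigma,i)=f_{e^k}(z_i)$ if $\sigma=(e^1,\dots,e^{k-1})$ for some $k$. Let $F_{\mathbf e}=0$ elsewhere.

Given $j$ points, group the functions by the longest list $\sigma$ among these points that is a prefix of $\mathbf e$. There are at most $j+1$ groups. Within a group, only the values at points with that list vary, and they come from the given class. Each group thus has Rademacher complexity at most $\mathcal R(j)$. By bounded differences, its supremum is sub-Gaussian with variance proxy $j$. Hence $\mathcal R'(j)\le\mathcal R(j)+\sqrt{2j\log(j+1)}$.

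Draw $\mathbf e$ uniformly. Map a point with tag $k$ to $((e^1,\dots,e^{k-1}),i)$ with $i$ uniform in $[n]$. Show only the first occurrence of each pair $(k,i)$ within $J_k$, with response $e^k_i$. Such an occurrence exists with a probability $\pi_k\ge1-1/e$ that depends neither on $i$ nor on the signs.

On each shown round the learner's expected loss is $1$, while $F_{\mathbf e}$ loses $1-e_i^kf_{e^k}(z_i)$. The expected regret is at least $\sum_k\pi_k\mathcal R(n)/2$. ∎

### C.2 Proof of Theorem 3.2

Let $k$ be a large power of two, and put

$$h=2k^3,\qquad N=k^2h,\qquad T=2N,\qquad Q=16hN,\qquad H=2k^4,\qquad r=\lceil\log^3T\rceil .$$

For $t\in[N]$, let $P_t$ be uniform on $[Q]$ and let $P_{N+t}$ be the point mass at $t$. Take $d=\lceil ck\log^4T\rceil$ with $c$ large.

**Part 1.** On the first half the covariates are i.i.d., and Corollary 2.2 gives regret $\widetilde O(\sqrt{dT})$.

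For the second half, round the class to multiples of $1/T$, at a total cost of $O(1)$. By Sauer's lemma, the rounded class has at most $(2Tj+1)^d$ patterns on any $j$ points. Choose one representative for each pattern on $x_1,\dots,x_N$. Run Hedge on the representatives, at cost $\widetilde O(\sqrt{dT})$.

The disagreement sets of pairs of rounded functions have at most $(2Tj+1)^{2d}$ patterns on $j$ points. By the ε-net theorem (Haussler and Welzl, 1987), with probability $1-1/T$ every such set that misses $x_1,\dots,x_N$ has $\kappa P_1$-mass $\widetilde O(d/N)$. Since $\sum_{t>N}P_t\le QP_1$, each such set is hit $\widetilde O(dQ/N)$ times in expectation during the second half. By symmetrization, the expected largest deviation of these counts from their means is $\widetilde O(\sqrt{dT})$.

The total regret is $\widetilde O(\sqrt{dT}+dh)=\widetilde O(T^{4/5})$.

**Part 2.** *The instance.* Relabel by a uniform permutation of $[Q]$, and let all responses be independent uniform signs. The second half consists of distinct points, and we write $y(u)$ for the second-half response at $u$. Divide it into $k$ consecutive *stages*, and divide each stage into $k$ consecutive *chains* of $h$ points.

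A *level-$i$ pattern* is a function $p:[Q]\to\{0,\pm1\}$ of the following form:

- On the stages before $i$, it equals $y$.
- On each chain of stage $i$, it equals $y$ before some position, has either sign at that position, and is zero afterwards.
- Elsewhere it is zero.

Let $\mathcal G$ consist of the rows of a $Q\times Q$ Hadamard matrix and their negatives. Parseval's identity gives $\max_{g\in\mathcal G}\langle w,g\rangle\ge\|w\|_2$ for every $w$. A *level-$i$ function* is obtained from

$$\frac p2+\frac{k-i}{2k}\,g,\qquad p\text{ a level-}i\text{ pattern},\quad g\in\mathcal G,$$

by overwriting at most $r(k-i)$ of its values with $\pm1$. Let $\mathcal F$ be the union of the $k$ levels. Then

$$|\mathcal F|\le k(2h)^k\cdot2Q\cdot(2Q+1)^{rk}\le2^d,$$

so $\mathrm{Pdim}(\mathcal F)\le d$. The oracle breaks ties by the lowest level, and then lexicographically on the shown covariates.

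*An idealized run.* Replace the oracle by one that, during stage $i$, maximizes only over levels at most $i$. Count the first half as part of stage $1$ for this purpose. View a query as a vector $w\in\mathbb R^Q$ supported on the shown covariates. Let $Z(w)$ consist of its $H$ largest coordinates in absolute value, with ties broken by index.

With probability $1-o(1)$, the idealized run has two properties:

- (a) Each stage contains at most $k$ points that were shown in the first half.
- (b) For each query $w$, each later stage contains at most $r$ points of $Z(w)$.

Indeed, a given stage violates (a) with probability at most $\binom{kh}k(N/Q)^k\le(e/16)^k$. For (b), condition on the learner's coins and on all covariates and responses through stage $i$. This determines the queries of stage $i$, while the later points are uniform among those not used in stages $1,\dots,i$. A given query and later stage then violate (b) with probability at most

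$$\frac1{r!}\Big(\frac{khH}{Q-N}\Big)^r\le\frac1{r!}.$$

A union bound over at most $kT^{\log T}$ pairs proves the assertion.

*The two runs agree under (a) and (b).* Let $w$ be a query in stage $i$, and let $w_*=\min_{u\in Z(w)}|w_u|$. Let $f$ have level $j>i$, pattern $p$ and overwritten set $O$.

Let $D$ be the set of shown points in stages $i+1,\dots,j$, and put $O'=O\cup(D\cap Z(w))$. By (a) and (b), $|D|\le k(j-i)$ and $|O'|\le r(k-i)$. Hence

$$\Gamma:=\max_{g\in\mathcal G}\sum_{u\notin O'}w_ug(u)\ge\sqrt{H-rk}\;w_*\ge k^2w_* .$$

Let $p'$ be the level-$i$ pattern that equals $y$ on all stages up to $i$. It agrees with $p$ at every shown point outside $D$, and $|w_u|\le w_*$ on $D\setminus O'$. Therefore

$$\begin{aligned}\langle w,f\rangle&\le\sum_{u\in O'}|w_u|+\frac12\sum_{u\notin O'}w_up'(u)+\frac{k(j-i)}2w_*+\frac{k-j}{2k}\Gamma\\&\le\sum_{u\in O'}|w_u|+\frac12\sum_{u\notin O'}w_up'(u)+\frac{k-i}{2k}\Gamma .\end{aligned}$$

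A level-$i$ function attains the last expression. So the true oracle gives the same answers as the idealized one.

*Regret.* Let $f^*$ be the level-$k$ function that equals $y/2$ on the points of the second half and is zero elsewhere. In each round of the first half, the learner and $f^*$ both have expected loss $1$. In each round of the second half, $f^*$ loses $1/2$.

A given chain avoids the first half with probability at least $1-hN/Q=15/16$. Suppose it does, and consider a round in this chain in the idealized run. No later point of the chain has been shown, and a pattern may take either sign at the current point. So the restrictions of the levels at most $i$ to the shown covariates do not depend on the current response. Neither does anything the learner has seen, and its expected loss is $1$.

The expected regret in the true run is therefore at least

$$\Big(\frac{15}{16}-\frac12\Big)N-o(T)\ge\frac T5 .$$

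Some fixed permutation and fixed responses achieve this bound. ∎
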